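\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Rates of Private Stochastic Convex Optimization\\ with Sharper-than-Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-Differentially Private Stochastic Convex Optimization (DP-SCO) when the population risk satisfies the Tsybakov Noise Condition (TNC) with parameter $1<\theta<2$. For $n$ samples in dimension $d$, the best known excess population risk is $\tilde O\big((\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})^{\frac\theta{\theta-1}}\big)$, due to Su, Hu and Wang and to Asi, Levy and Duchi. In the first part of the paper we consider smooth losses. If the minimizer is unique, we show that for large $n$ and $\sqrt d\le n\epsilon$ the minimax rate is
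\[
\tilde\Theta\Big(\big(\tfrac1{\sqrt n}+\tfrac1{n\epsilon}\big)^{\frac{2-\theta}{\theta-1}}\big(\tfrac1n+\tfrac d{n^2\epsilon^2}\big)\Big).
\]
Thus the dependence on $d$ is linear for every $\theta<2$, rather than of order $d^{\theta/(2\theta-2)}$. The algorithm needs only a lower bound on $\theta$, and the hard instance has linear losses. Without uniqueness, the same algorithm improves the known rate for all $\theta<\frac32$. In the second part we prove the same minimax rate for non-smooth generalized linear losses with a unique minimizer. The results are statistical: our algorithms are not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

Differential Privacy (DP) \cite{DMNS} limits what a trained model can reveal about any one training record, and a basic task is to find out how much accuracy this costs. For Stochastic Convex Optimization (DP-SCO), the cost is known for general convex and for strongly convex losses \cite{BFTT,FKT}. Su, Hu and Wang \cite{SHW} and, independently, Asi, Levy and Duchi \cite{ALD} went beyond these two classes. They assumed the Tsybakov Noise Condition (TNC), under which the population risk grows at least like the $\theta$-th power of the distance to its minimizers. Throughout the paper we write
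\[
q=\frac{\theta}{\theta-1},\qquad \alpha_d=\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon},\qquad \alpha_1=\frac1{\sqrt n}+\frac1{n\epsilon}.
\]
Up to logarithmic factors, the main theorem of \cite{SHW} gives excess population risk $\alpha_d^q$ under $(\epsilon,\delta)$-DP for every $\theta>1$, and \cite{ALD} obtains the same rate. Both papers show that its privacy term is optimal when $\theta\ge2$. For $1<\theta<2$, the range in which the rate is faster than the strongly convex one, \cite{ALD} proves a one-dimensional lower bound for pure DP and leaves higher dimensions open. This leads to the following question.

\medskip
\noindent{\bf What is the optimal excess population risk of $(\epsilon,\delta)$-DP-SCO under TNC with $1<\theta<2$, jointly in $n$, $d$ and $\epsilon$?}
\medskip

We answer it, up to logarithmic factors, for smooth losses and for generalized linear losses when the minimizer is unique. Only two of the $q$ factors $\alpha_d$ are needed, and the others can be replaced by the dimension-free quantity $\alpha_1$. In detail:
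\begin{itemize}
\item For smooth losses, the setting of the main theorem of \cite{SHW}, we achieve $\tilde O(\alpha_1^{q-2}\alpha_d^2)$ when the minimizer is unique and $\theta<2$. We achieve $\tilde O(\alpha_1^{q-3}\alpha_d^3)$ for an arbitrary set of minimizers when $\theta<\frac32$. One algorithm gives both bounds without knowing $\theta$, the TNC constant, or whether the minimizer is unique (Theorem~\ref{thm:up}).
\item We prove the lower bound $\Omega(\alpha_1^{q-2}\alpha_d^2)$ for all $1<\theta<2$ and $2\le d\le n^2\epsilon^2$ (Theorem~\ref{thm:low}). In particular, the optimal rate is not the sum of the non-private rate and a function of $d$ and $n\epsilon$. For $\epsilon\ge n^{-1/2}$, its privacy term is the product $n^{-(q-2)/2}\cdot d/(n\epsilon)^2$.
\item For generalized linear losses with a convex regularizer, such as the hinge and absolute losses, we achieve $\tilde O(\alpha_1^{q-2}\alpha_d^2)$ without any smoothness (Theorem~\ref{thm:glm}). The same lower bound applies.
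\end{itemize}
For example, if $\theta=\frac43$, $\epsilon=1$ and $d=n^{3/2}$, the previous bound is $n^{-1}$ and the optimal rate is $n^{-3/2}$. All proofs are given in the Appendix.

\section{Related Work}

Private empirical risk minimization was developed in \cite{CMS,BST}, and optimal population rates were obtained in \cite{BFTT,FKT}. After \cite{SHW,ALD}, growth conditions were studied under privacy in the interpolation regime \cite{ACCD}, for non-convex losses with the Kurdyka--\L ojasiewicz property \cite{MUABG}, and for heavy-tailed gradients \cite{XDXXW}. The last paper still lists $\alpha_d^q$ as the rate for Lipschitz losses under TNC, with a lower bound only for $\theta\ge2$. We know of no published improvement for $\theta<2$.

We use several existing ideas. Estimators are released by Propose-Test-Release \cite{DL}. Halving a radius, so that stages beyond the correct scale do no harm, comes from \cite{JN} and is also used in \cite{SHW,ALD}. Lemma~\ref{lem:lip} is a local, approximate form of Kirszbraun's theorem, in the spirit of its constructive proofs \cite{BW,ALM} and of Lasry--Lions regularization \cite{LL}. The martingale envelope of Section~\ref{sec:glm} is modeled on Pisier's renorming \cite{Pisier} and the Burkholder method \cite{FRS}. That martingale inequalities yield Lipschitz extensions into Hilbert space is known from \cite{Ball,NPSS}. Our lower bound combines fingerprinting \cite{BUV,KLSU,CWZ}, the second-moment calculation behind the leftover hash lemma \cite{ILL}, and the lifting of points to a paraboloid \cite{ES}.

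\paragraph{Closest Work:} Our results differ from \cite{SHW,ALD} in three ways.

\textbf{1)} Their algorithms calibrate noise to the worst-case sensitivity of a convex optimization step. We construct estimators whose sensitivity is much smaller near typical datasets, and we test this privately.

\textbf{2)} Their high-dimensional lower bounds rely on uniformly convex functions, which are unavailable for $\theta<2$. Ours is a linear problem over a polytope.

\textbf{3)} Their upper bounds are attained by gradient methods and also cover pure DP, and \cite{ALD} allows all Lipschitz convex losses. Our improvement is for $\delta>0$ and for the two loss classes above. Uniqueness of the minimizer is part of the growth condition in \cite{ALD}, but not in \cite{SHW}.

\section{Preliminaries}

Norms are Euclidean, $\B(v,r)$ is a closed ball, and $\Pi_A$ is the projection onto a closed convex set $A$. We assume $n\ge2$, $0<\epsilon\le1$ and $0<\delta<1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\theta$ and on its known lower bound $\bar\theta$. The notation $\tilde O(\cdot)$ also hides powers of $\log(n/\delta)$. Minimizers are computed exactly, and all selections are taken to be measurable.

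\begin{definition}[Differential Privacy \cite{DMNS}]
Datasets $S,S'\in\mathcal X^n$ are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

\begin{definition}[DP-SCO]
Let $\W\subset\R^d$ be compact and convex, and let $f(\cdot,x)$ be convex and $L$-Lipschitz on $\W$ for each $x\in\mathcal X$. Given $S=(x_1,\dots,x_n)$ drawn i.i.d.\ from an unknown distribution, a DP algorithm outputs $\hat w\in\W$. Its excess population risk is $F(\hat w)-F^*$, where $F(w)=\E f(w,x)$ and $F^*=\min_\W F$. The empirical risk is $\bar F_S(w)=\frac1n\sum_if(w,x_i)$.
\end{definition}

\begin{definition}[Smoothness]
The loss is $\beta$-smooth if each $f(\cdot,x)$ is convex and differentiable on an open convex set containing $\W$, and on $\W$ its gradient is $\beta$-Lipschitz and has norm at most $L$. We then write $\nabla F=\E\nabla f(\cdot,x)$.
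\end{definition}

\begin{definition}[TNC]
Let $\W_*=\arg\min_\W F$. The function $F$ satisfies $(\theta,\lambda)$-TNC if $F(w)-F^*\ge\lambda\dist(w,\W_*)^\theta$ for all $w\in\W$.
\end{definition}

Put $D_*=(L/\lambda)^{q-1}$. Since $F(w)-F^*\le L\dist(w,\W_*)$, TNC implies
\begin{equation}\label{eq:triv}
\dist(w,\W_*)\le D_*,\qquad F(w)-F^*\le LD_*=(L^\theta/\lambda)^{\frac1{\theta-1}}\qquad(w\in\W).
\end{equation}

Our mechanisms have parameters $\epsilon_0\in(0,1)$ and $\ell\ge1$. Set
\begin{equation}\label{eq:tau}
\tau=\frac{\sqrt{2\ell}\,(\sqrt d+\sqrt{2\ell})}{n\epsilon_0}.
\end{equation}

\begin{definition}[Gaussian Mechanism]
The Gaussian mechanism with parameter $\Delta$ adds noise $\mathcal N(0,2\ell\Delta^2\epsilon_0^{-2}I_d)$. Its outputs on two vectors at distance at most $\Delta$ are $(\epsilon_0,2e^{-\ell})$-indistinguishable \cite[Theorem A.1]{DR}. By Gaussian concentration, the noise has norm at most $n\tau\Delta$ with probability at least $1-e^{-\ell}$.
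\end{definition}

\begin{definition}[Propose-Test-Release \cite{DL}]
Given $s:\mathcal X^n\to\R^d$ and $\Delta>0$, call $S$ unstable if $\|s(S)-s(S')\|>\Delta$ for some neighbor $S'$. Let $h(S)$ be the Hamming distance from $S$ to the nearest unstable dataset ($\infty$ if there is none). The mechanism $\mathrm{PTR}(s,\Delta)$ outputs $\bot$ if $h(S)+\mathrm{Lap}(1/\epsilon_0)\le\ell/\epsilon_0$. Otherwise it releases $s(S)$ by the Gaussian mechanism with parameter $\Delta$.
\end{definition}

\begin{lemma}\label{lem:ptr}
$\mathrm{PTR}(s,\Delta)$ is $(2\epsilon_0,2e^{-\ell})$-DP for every $s$. Suppose that $\|s(S')-s(S'')\|\le\Delta$ for all neighbors $S',S''$ within Hamming distance $3\ell/\epsilon_0$ of $S$. Then, with probability at least $1-2e^{-\ell}$, the output on $S$ is a point within $n\tau\Delta$ of $s(S)$.
\end{lemma}

\section{Optimal Rates for Smooth Loss}

\subsection{Upper Bounds}

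We first describe where the gain comes from. Under TNC, an error $t$ in the gradient leads to an error $t^{q-1}$ in the minimizer. Privacy multiplies the gradient error by $\alpha_d/\alpha_1$, so the earlier methods locate the minimizer to within $\alpha_d^{q-1}$. We first locate it to within $\alpha_1^{q-1}$ without releasing anything, and only then pay the factor $\alpha_d/\alpha_1$. This is better exactly when $q>2$.

For this plan we need an estimator with error $\rho\approx\alpha_1^{q-1}$ whose sensitivity is only about $\rho/(n\alpha_1)$. The empirical minimizer is not suitable, since one record can make it jump between vertices of $\W$. The next lemma removes such jumps at a cost that does not depend on $d$.

\begin{lemma}\label{lem:lip}
Let $g:\R^d\to\W$ be any map, let $b,\rho>0$, and put $z(v)=(g(v)/\rho,\,v/b)\in\R^{2d}$. For $u\in\R^d$, let $y(u)$ be the minimizer over $\R^{2d}$ of
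\[
\Phi_u(y)=\sup_{v\in\B(u,b)}\big\{\|z(v)-y\|^2-20\|v-u\|^2/b^2\big\},
\]
and let $\Psi(u)$ be $\rho$ times the first $d$ coordinates of $y(u)$. Then $\Psi$ takes values in $\W$. Moreover, for any $m,p$ with $g(\B(m,2b))\subseteq\B(p,\rho)$, the restriction of $\Psi$ to $\B(m,b)$ takes values in $\B(p,\rho)$ and is $(20\rho/b)$-Lipschitz.
\end{lemma}

The map $\Psi$ does not depend on $m$ or $p$, which will be the unknown optimal gradient and an unknown minimizer. Algorithm~\ref{alg:stable} applies the lemma to approximate linear minimization over $\W$. It then solves a fixed-point equation, so that the gradient is evaluated at the accurate, unreleased estimate.

\begin{algorithm}[ht]
\caption{Stable-Minimizer $s_{c,\rho}(S)$}\label{alg:stable}
\textbf{Input:} dataset $S$, center $c\in\W$, radius $\rho$, accuracy parameter $a$.
\begin{enumerate}
\item For $v\in\R^d$, let $A(v)$ be the closed convex hull of $\bigcup_{v'\in\B(v,4La)}\arg\min_{w\in\W}\langle v',w\rangle$, and let $g(v)=\Pi_{A(v)}(c)$.
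\item Let $\Psi$ be the map of Lemma~\ref{lem:lip} for $g$, $\rho$ and $b=2La$.
\item Take $w_S\in\arg\min_\W\bar F_S$. Set $u_0=\nabla\bar F_S(w_S)$ and $u_{t+1}=\nabla\bar F_S(\Psi(u_t))$ for $t\ge0$.
\item Return $\Psi(\lim_tu_t)$ if the limit exists, and $c$ otherwise.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} releases this estimator at decreasing radii. Its last step converts a small distance into a small excess risk without knowing that distance.

\begin{algorithm}[ht]
\caption{Iterated Stable Release}\label{alg:main}
\textbf{Input:} dataset $S$, initial point $w_0\in\W$, parameters $L,\beta,D,\bar\theta,\epsilon,\delta$, failure probability $\gamma$.
\begin{enumerate}
\item Set $J=\lceil\frac{\log_2n}{\bar\theta-1}\rceil$, $\epsilon_0=\frac\epsilon{2J+2}$ and $\ell=\ln\frac{2J+2}{\delta\gamma}$. With $\tau$ as in \eqref{eq:tau}, set
\[
a=3\sqrt{\ell/n}+6\ell/(n\epsilon_0),\qquad K=1+40\tau/a.
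\]
\item For $j=0,\dots,J-1$:
\begin{enumerate}
\item Set $R_j=2^{-j}D$ and $\rho_j=\min\{\frac{R_j}{2K},\frac{La}{20\beta}\}$, where $1/0=\infty$.
\item Let $y_j$ be the output of $\mathrm{PTR}\big(s_{w_j,\rho_j},\frac{40\rho_j}{an}\big)$ on $S$.
\item Set $w_{j+1}=w_j$ if $y_j=\bot$, and $w_{j+1}=\Pi_{\W\cap\B(w_j,R_j)}(y_j)$ otherwise.
\end{enumerate}
\item Release $\nabla\bar F_S(w_J)$ by the Gaussian mechanism with parameter $2L/n$. Call the result $\tilde g$.
\item Return $\hat w\in\arg\min_{w\in\W}\{\langle\tilde g,w\rangle+LKa\|w-w_J\|+\beta\|w-w_J\|^2\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let the loss be $\beta$-smooth and let $\gamma\in(0,1)$. Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP. Suppose that $F$ satisfies $(\theta,\lambda)$-TNC with $\theta\ge\bar\theta>1$, and that $\dist(w_0,\W_*)\le D\le\sqrt nD_*$. Then the following hold with probability at least $1-\gamma$.
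\begin{enumerate}
\item[(i)] If $\theta<2$, the minimizer is unique, and $256\beta D_*(9a)^{q-2}\le L$, then
\[
F(\hat w)-F^*=O\big(LD_*\,a^{q-2}(a+\tau)^2\big).
\]
\item[(ii)] If $\theta<\frac32$ and $256\beta D_*(9a)^{(q-3)/2}\le L$, then, for any set of minimizers,
\[
F(\hat w)-F^*=O\big(LD_*\,a^{q-3}(a+\tau)^3\big).
\]
\end{enumerate}
With $\gamma=n^{-\bar\theta/(\bar\theta-1)}$, the expected excess population risk is $\tilde O(LD_*\alpha_1^{q-2}\alpha_d^2)$ in case (i) and $\tilde O(LD_*\alpha_1^{q-3}\alpha_d^3)$ in case (ii).
\end{theorem}

\begin{remark}
When $d\ge1+n\epsilon^2$, case (i) improves on \cite{SHW,ALD} by the factor $(d/(1+n\epsilon^2))^{(q-2)/2}$, up to logarithms. In case (ii) the exponent is $(q-3)/2$. For smaller $d$ the old and new rates agree up to logarithms. The new bounds can be small even when $d>n^2\epsilon^2$, where the old one is no better than \eqref{eq:triv}.
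\end{remark}

\begin{remark}
The conditions involving $\beta$ require $n$ and $n\epsilon$ to be large. They replace the step-size condition of \cite{SHW} and can be more demanding than it. They do not involve $d$, and they always hold for linear losses.
\end{remark}

\subsection{Lower Bounds}

A linear function minimized at a vertex of a polytope grows sharply if its negative gradient is well inside the normal cone at that vertex. We therefore need a hard mean estimation problem whose possible means are far from each other. The next lemma shows that separation of order $\alpha_1$ does not make private estimation easier.

\begin{lemma}\label{lem:sep}
There is a universal constant $c_0>0$ with the following property. Let $d\ge1$, $\sqrt d\le n\epsilon$ and $\delta\le1/n$. There is a finite set $\M\subset\B(0,1)\subset\R^d$, with pairwise distances at least $c_0\alpha_1$, such that every $(\epsilon,\delta)$-DP estimator $M$ satisfies
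\[
\Pr\big[\|M(S)-m\|\ge c_0\alpha_d\big]\ge c_0
\]
for some distribution on $\B(0,1)$ whose mean $m$ lies in $\M$.
\end{lemma}

Take this set in dimension $d-1$. For a scale $H>0$, define
\begin{equation}\label{eq:hard}
\W=\operatorname{conv}\big\{H(m,\tfrac12\|m\|^2):m\in\M\big\},\qquad f(w,x)=\tfrac L2\langle(-x,1),w\rangle,\quad\|x\|\le1.
\end{equation}

\begin{theorem}[Lower bound for $(\epsilon,\delta)$-DP]\label{thm:low}
Let $1<\theta<2$, $L,\lambda>0$, $2\le d\le n^2\epsilon^2$ and $\delta\le1/n$. There is a choice of $H$ in \eqref{eq:hard} with the following property. For every $(\epsilon,\delta)$-DP algorithm there is a distribution for which $F$ has a unique minimizer, $F$ satisfies $(\theta,\lambda)$-TNC, and
\[
\E F(\hat w)-F^*=\Omega\big(LD_*\,\alpha_1^{q-2}\alpha_d^2\big).
\]
\end{theorem}

\begin{remark}
The loss in \eqref{eq:hard} is $\beta$-smooth for every $\beta\ge0$. Hence Theorem~\ref{thm:up}(i) is minimax optimal in this range of parameters, up to powers of $\log(n/\delta)$.
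\end{remark}

\section{Optimal Rates for Non-smooth Generalized Linear Loss}\label{sec:glm}

A smooth risk cannot have a unique minimizer in the interior of $\W$ and satisfy TNC with $\theta<2$. Non-smooth losses are therefore of particular interest in this range. We consider
\begin{equation}\label{eq:glm}
f(w,x)=\phi_x(\langle z_x,w\rangle)+\psi(w),
\end{equation}
where $\|z_x\|\le1$, each $\phi_x:\R\to\R$ is convex and $L$-Lipschitz, and $\psi$ is a known convex function. As before, $f(\cdot,x)$ is $L$-Lipschitz on $\W$.

\begin{theorem}\label{thm:glm}
Let the loss have the form \eqref{eq:glm}, and let $1<\theta<2$ and $\lambda$ be known. There is an $(\epsilon,\delta)$-DP algorithm such that, whenever $F$ has a unique minimizer and satisfies $(\theta,\lambda)$-TNC,
\[
\E F(\hat w)-F^*=\tilde O\big(LD_*\,\alpha_1^{q-2}\alpha_d^2\big).
\]
\end{theorem}

The loss in \eqref{eq:hard} has the form \eqref{eq:glm}, so this bound also matches Theorem~\ref{thm:low}.

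Here a single gradient no longer describes the risk near its minimizer, and we need a different stable estimator. A \emph{step} is a function $(f(\cdot,x)-f(\cdot,x'))/(2n)$ with $x,x'\in\mathcal X$. A \emph{sign martingale} of length $t$ is a random function $\xi=\sum_{i\le t}\sigma_i\Delta_i$, where the $\sigma_i$ are independent uniform signs and each step $\Delta_i$ is determined by $\sigma_1,\dots,\sigma_{i-1}$. For parameters $b,r,N$ fixed in the proof, let $\varphi(v)=b\sqrt{r^2+\|v\|^2}$ and define
\begin{equation}\label{eq:env}
V_t(G,y)=\sup_{\xi\text{ of length }t}\E\max_{w\in\W}\{\varphi(w-y)-G(w)-\xi(w)\},\qquad V=\frac1N\sum_{t=0}^{N-1}V_t.
\end{equation}
The estimator is $s(S)\in\arg\min_{y\in\W}V(\bar F_S,y)$. The algorithm releases it by PTR on half of the data. It then runs a standard DP-SCO method on the other half, in a small ball around the released point.

The reason for averaging over $t$ is that changing one record can be absorbed into one extra martingale step. The resulting differences $V_{t+1}-V_t$ telescope, and this gives sensitivity $O(r/\sqrt N)$.

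\section{Conclusion}

We showed that under TNC with $1<\theta<2$ and a unique minimizer, the optimal rate of $(\epsilon,\delta)$-DP-SCO is $\alpha_1^{q-2}\alpha_d^2$ up to logarithms, both for smooth losses and for generalized linear losses. We also improved the known rate for smooth losses with any set of minimizers when $\theta<\frac32$.

Three problems remain open. 1) Without uniqueness, a factor $\alpha_d/\alpha_1$ separates Theorem~\ref{thm:up}(ii) from Theorem~\ref{thm:low}. 2) We do not know whether Theorem~\ref{thm:glm} extends to all Lipschitz convex losses, which lack the dimension-free uniform convergence used in its proof. 3) We do not know whether these rates can be attained in polynomial time.

\appendix
\section{Omitted Proofs}

\subsection{Upper Bounds for Smooth Loss}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ptr}]
Fix neighbors $S,S'$. If $\|s(S)-s(S')\|\le\Delta$, compose the Laplace test, whose statistic has sensitivity one, with the Gaussian mechanism. Otherwise $h(S)=h(S')=0$, and on both datasets the output is $\bot$ with probability $1-e^{-\ell}/2$. This proves privacy.

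The additional hypothesis gives $h(S)\ge2\ell/\epsilon_0$, because $2\ell/\epsilon_0+1\le3\ell/\epsilon_0$. So $\bot$ has probability at most $e^{-\ell}$, and the bound on the Gaussian noise fails with probability at most $e^{-\ell}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lip}]
Rescale the domain and the range of $g$ so that $b=\rho=1$. The function $\Phi_u(y)-\|y\|^2$ is a supremum of affine functions and is finite. Hence $\Phi_u$ is strongly convex and has a unique minimizer. Projecting $y$ onto a closed convex set that contains all the points $z(v)$ in the supremum does not increase $\Phi_u$. The minimizer therefore lies in every such set. This gives both claims about the values of $\Psi$.

Let $u\in\B(m,1)$, and define $\tilde\Phi_u$ like $\Phi_u$ but with the supremum over $v\in\B(m,2)$. By the same projection argument, the minimizers of both functions lie in $\mathcal K=\B(p,1)\times\B(m,2)$, whose squared diameter is $20$. For $y\in\mathcal K$, every term with $\|v-u\|>1$ is negative, while the term with $v=u$ is non-negative. Thus $\Phi_u=\tilde\Phi_u$ on $\mathcal K$, and $y(u)$ minimizes $\tilde\Phi_u$. Expanding the squares gives
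\[
\tilde\Phi_u(y)=\|y\|^2-20\|u\|^2+Q\big(y-(0,20u)\big),
\]
where
\[
Q(t)=\sup_{v\in\B(m,2)}\{\|z(v)\|^2-20\|v\|^2-2\langle z(v),t\rangle\}
\]
is convex and does not depend on $u$. So $y(u)-(0,20u)$ is the proximal point of $Q/2$ at $-(0,20u)$. Its first $d$ coordinates are $\Psi(u)$. Proximal maps are $1$-Lipschitz, so $\Psi$ is $20$-Lipschitz on $\B(m,1)$.
\end{proof}

We need two more lemmas for Theorem~\ref{thm:up}. The first is a sample-wise form of an observation in \cite{Man}.

\begin{lemma}\label{lem:const}
For a smooth loss, $\nabla F$ has a constant value $m$ on $\W_*$. With probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:event}
\sup_{p\in\W_*}\|\nabla\bar F_S(p)-m\|\le3L\sqrt{\ell/n}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $p,p'\in\W_*$. Since $F$ is constant on the segment between them, $\langle\nabla F(p),p'-p\rangle=0$. The function
\[
B_x(w)=f(w,x)-f(p,x)-\langle\nabla f(p,x),w-p\rangle
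\]
is non-negative on a neighborhood of $\W$, and $\E B_x(p')=0$. So almost surely $p'$ minimizes $B_x$, which gives $\nabla f(p',x)=\nabla f(p,x)$. Apply this to a countable dense set of points $p'$ and use continuity. It follows that, almost surely, $\nabla f(\cdot,x)$ is constant on $\W_*$.

It now suffices to bound $\|\nabla\bar F_S(p)-m\|$ at one point $p$. Its mean is at most $L/\sqrt n$, and one record changes it by at most $2L/n$. McDiarmid's inequality gives the bound $L(1+\sqrt{2\ell})/\sqrt n\le3L\sqrt{\ell/n}$.
\end{proof}

Call a dataset $S$ \emph{typical} if $\|\nabla\bar F_S(p)-m\|\le La$ for all $p\in\W_*$. By the choice of $a$, if $S$ satisfies \eqref{eq:event} then every dataset within Hamming distance $3\ell/\epsilon_0$ of $S$ is typical. Put
\[
r=D_*(9a)^{q-1},\qquad\text{so that}\qquad\lambda r^{\theta-1}=9La.
\]

\begin{lemma}\label{lem:stable}
Let $c\in\W$ and $p=\Pi_{\W_*}(c)$. Assume $\beta r\le La$ and $20\beta\rho\le La$. Assume also that either $\W_*=\{p\}$ and $\rho\ge r$, or $\rho^2\ge2r\|c-p\|$. Then $\|s_{c,\rho}(S)-p\|\le\rho$ for every typical $S$, and
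\[
\|s_{c,\rho}(S)-s_{c,\rho}(S')\|\le\frac{40\rho}{an}
\]
for all typical neighbors $S,S'$.
\end{lemma}

\begin{proof}
Write $\bar w=\Pi_{\W_*}(w)$. We first show that, for $w\in\W$,
\begin{equation}\label{eq:lin}
\langle m,w-\bar w\rangle\le8La\|w-\bar w\|\quad\Longrightarrow\quad\|w-\bar w\|\le r.
\end{equation}
Suppose the left side holds and $\|w-\bar w\|>r$. Let $w'$ be the point of the segment $[\bar w,w]$ at distance $r$ from $\bar w$. Its projection onto $\W_*$ is also $\bar w$. TNC and smoothness give the contradiction
\[
9Lar=\lambda r^\theta\le F(w')-F^*\le8Lar+\beta r^2/2<9Lar.
\]

\emph{The map $g$.} Let $v\in\B(m,4La)$. By first-order optimality, every point of $\W_*$ minimizes $\langle m,\cdot\rangle$ over $\W$, so $\W_*\subseteq A(v)$. If $v'\in\B(v,4La)$ then $\|v'-m\|\le8La$, so every minimizer of $\langle v',\cdot\rangle$ satisfies the left side of \eqref{eq:lin}. As $\W_*+\B(0,r)$ is closed and convex,
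\[
\W_*\subseteq A(v)\subseteq\W_*+\B(0,r).
\]
Put $w=g(v)$. If $\W_*=\{p\}$, then $\|w-p\|\le r$. In general we have $\|w-c\|\le\|p-c\|$ and $\langle\bar w-p,c-p\rangle\le0$, whence
\[
\|w-p\|^2\le2\langle w-p,c-p\rangle\le2\langle w-\bar w,c-p\rangle\le2r\|c-p\|.
\]
Under either assumption, $g(\B(m,4La))\subseteq\B(p,\rho)$. By Lemma~\ref{lem:lip}, on $\B(m,2La)$ the map $\Psi$ takes values in $\B(p,\rho)$ and is $\frac{10\rho}{La}$-Lipschitz.

\emph{The iteration.} Let $S$ be typical and $T_S=\nabla\bar F_S\circ\Psi$. For $u\in\B(m,2La)$ we have $\|T_S(u)-m\|\le La+\beta\rho\le2La$. Also $T_S$ is $\frac12$-Lipschitz on this ball, since $10\beta\rho/(La)\le\frac12$. So it has a unique fixed point $u_S$ there.

By convexity, $\langle\nabla\bar F_S(\bar w_S),w_S-\bar w_S\rangle\le\bar F_S(w_S)-\bar F_S(\bar w_S)\le0$. Since $S$ is typical, \eqref{eq:lin} gives $\|w_S-\bar w_S\|\le r$. Hence $\|u_0-m\|\le La+\beta r\le2La$. The iteration therefore converges to $u_S$, and $s_{c,\rho}(S)=\Psi(u_S)\in\B(p,\rho)$.

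For typical neighbors, $\|T_S(u)-T_{S'}(u)\|\le2L/n$ for all $u$. Thus $\|u_S-u_{S'}\|\le\frac12\|u_S-u_{S'}\|+2L/n$, that is, $\|u_S-u_{S'}\|\le4L/n$. Multiplying by the Lipschitz constant of $\Psi$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:up}]
The algorithm accesses $S$ through $J$ calls of PTR and one Gaussian mechanism. By Lemma~\ref{lem:ptr} and adaptive composition it is $((2J+1)\epsilon_0,(2J+2)e^{-\ell})$-DP, and hence $(\epsilon,\delta)$-DP.

For utility we may assume $9a\le1$, since otherwise \eqref{eq:triv} gives the claims. Let $\Lambda=LKa=L(a+40\tau)$. The conditions on $\beta$ give the following.
\begin{itemize}
\item In case (i), $20\beta r\le La$. We set $R_*=2Kr$.
\item In case (ii), $20\beta\sqrt{2rD_*}\le La$. Since $q\ge3$, we also have $\beta r\le\frac{9La}{256}(9a)^{(q-1)/2}\le La^2/3$. We set $R_*=8K^2r$.
\end{itemize}
In both cases $\beta r\le La$, and $\beta R_*\le6\Lambda$ whenever $Ka\le2$.

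\emph{Distance to the minimizers.} Fix $S$ satisfying \eqref{eq:event}. Suppose that $\dist(w_j,\W_*)\le R_j$ and $R_j\ge R_*$. In case (i) we have $\rho_j\ge r$. In case (ii), using \eqref{eq:triv},
\[
\rho_j^2\ge2r\min\{R_j,D_*\}\ge2r\dist(w_j,\W_*).
\]
So Lemma~\ref{lem:stable} applies with $c=w_j$. That lemma is deterministic, so the dependence of $w_j$ on $S$ is harmless. Let $p=\Pi_{\W_*}(w_j)$. By Lemma~\ref{lem:ptr}, with probability at least $1-2e^{-\ell}$,
\[
\|y_j-p\|\le\rho_j+40\rho_j\tau/a=K\rho_j\le R_{j+1}.
\]
Since $p\in\W\cap\B(w_j,R_j)$, the projection preserves this bound, and $\dist(w_{j+1},\W_*)\le R_{j+1}$.

We have $R_J\le n^{-(q-1)}\sqrt nD_*\le n^{-(q-1)/2}D_*\le r<R_*$. Let $k\le J$ be the first index with $R_k<R_*$. By induction, $\dist(w_k,\W_*)\le R_k$. The later rounds move the iterate by at most $\sum_{j\ge k}R_j\le2R_k$ in total. Therefore
\[
R:=\dist(w_J,\W_*)\le3R_*.
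\]

\emph{The last step.} With probability at least $1-e^{-\ell}$, the noise in $\tilde g$ has norm at most $2L\tau$. If $Ka>2$, then $\|\tilde g\|\le L+2L\tau<\Lambda$. In this case $\hat w=w_J$, and its excess risk is at most $LR\le\Lambda R$.

Now let $Ka\le2$ and $p=\Pi_{\W_*}(w_J)$. Comparing the gradients at $w_J$ with those at $p$ gives $\|\tilde g-\nabla F(w_J)\|\le\Lambda+2\beta R$. The point $\hat w$ minimizes
\[
U(w)=F(w_J)+\langle\tilde g,w-w_J\rangle+\Lambda\|w-w_J\|+\beta\|w-w_J\|^2.
\]
Smoothness and the inequality $2Rt\le t^2/2+2R^2$ give $F\le U+2\beta R^2$ on $\W$. Convexity gives $U(p)\le F^*+2\Lambda R+3\beta R^2$. Hence
\[
F(\hat w)-F^*\le2\Lambda R+5\beta R^2=O(\Lambda R_*).
\]
Substituting the two values of $R_*$ proves (i) and (ii). The total failure probability is at most $(2J+2)e^{-\ell}\le\gamma$.

For $\gamma=n^{-\bar\theta/(\bar\theta-1)}\le n^{-q}$, we have $a=\tilde O(\alpha_1)$ and $a+\tau=\tilde O(\alpha_d)$. By \eqref{eq:triv}, the failure event adds at most $LD_*n^{-q}\le LD_*\alpha_1^q$ to the expectation.
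\end{proof}

\subsection{Lower Bounds}

Assume $\sqrt d\le n\epsilon$ and $\delta\le1/n$. Put $\tau_0=\sqrt d/(n\epsilon)$, $\mu_0=\tau_0/24$ and $\kappa=10^{-4}$. Let $P_\mu$ be the product distribution on $\{\pm1\}^d$ with mean $\mu$. We use the following version of the standard fingerprinting bound \cite{KLSU,CWZ}, and include its proof.

\begin{lemma}\label{lem:fp}
No $(\epsilon,\delta)$-DP estimator $M$ satisfies, for all $\mu\in[-\mu_0,\mu_0]^d$,
\[
\Pr_{S\sim P_\mu^n}\big[\|M(S)-\mu\|\le4\kappa\tau_0\sqrt d\big]\ge1-4\kappa.
\]
\end{lemma}

\begin{proof}
Suppose that $M$ does, and project its output onto $[-\mu_0,\mu_0]^d$. Then, for every $\mu$ in this cube,
\[
\E\|M-\mu\|^2\le\big((96\kappa)^2+16\kappa\big)d\mu_0^2\le d\mu_0^2/40.
\]
Draw the coordinates of $\mu$ independently with density $\pi(t)=\frac{15}{16\mu_0}(1-t^2/\mu_0^2)^2$ on $[-\mu_0,\mu_0]$. The variable $Y_j=-\pi'(\mu_j)/\pi(\mu_j)$ satisfies $\E[\mu_jY_j]=1$ and $\E Y_j^2=10/\mu_0^2$. Let
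\[
Z_i=\sum_jM_j(S)\frac{x_{ij}-\mu_j}{1-\mu_j^2}.
\]
Differentiating the likelihood gives $\sum_i\E[Z_i\mid\mu]=\sum_j\partial_{\mu_j}\E[M_j\mid\mu]$. By integration by parts and Cauchy--Schwarz,
\[
\sum_i\E Z_i=\sum_j\E[M_jY_j]\ge d-\sqrt{\E\|M-\mu\|^2\cdot10d/\mu_0^2}\ge d/2.
\]
Define $Z_i'$ like $Z_i$, but with $x_i$ replaced by an independent copy in the input of $M$ only. Then $\E Z_i'=0$, $\E(Z_i')^2\le2d\mu_0^2$, and $|Z_i|,|Z_i'|\le2d\mu_0$. Integrating the DP inequality over the level sets of the positive and negative parts gives
\[
\E Z_i\le(e^\epsilon-1)\E|Z_i'|+4\delta d\mu_0\le3\epsilon\mu_0\sqrt d+4\delta d\mu_0.
\]
So $\sum_i\E Z_i\le d/8+d/6<d/2$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sep}]
Call a finite set $\M\subset\B(0,1)$ \emph{easy} if some $(\epsilon,\delta)$-DP estimator $M_\M$ has error at most $\kappa\tau_0$ with probability at least $1-\kappa$, for every distribution on $\B(0,1)$ with mean in $\M$. In the first two cases below $\alpha_d\le2\tau_0$. There it suffices to find a set with separation $\Omega(\alpha_1)$ that is not easy.

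\medskip\noindent\textbf{Case 1: $1/(n\epsilon)\ge1/\sqrt n$.}
Let $\omega=\kappa/(n\epsilon)$ and let $\M$ be a maximal $\omega$-separated subset of $\B(0,1)$. Suppose that it is easy. Let $P$ be the law of $x/\sqrt d$ for $x\sim P_\mu$, and let $\nu=\mu/\sqrt d$ be its mean. By maximality there is $z\in\B(0,1)$ with $m=(1-\omega)\nu+\omega z\in\M$.

Replace each sample from $P$ by $z$, independently with probability $\omega$. The resulting samples have mean $m$, and the expected number of replacements is $\kappa/\epsilon$. One replacement changes the output law of $M_\M$ by at most $\epsilon+\delta\le2\epsilon$ in total variation. Also $\|m-\nu\|\le2\omega\le2\kappa\tau_0$. So, on the original samples, $M_\M$ is within $3\kappa\tau_0$ of $\nu$ with probability at least $1-3\kappa$. After rescaling, this contradicts Lemma~\ref{lem:fp}.

\medskip\noindent\textbf{Case 2: $1/(n\epsilon)<1/\sqrt n\le\kappa\tau_0$.}
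We split a fine grid at random into separated sets. We then show that, after a small random shift of the mean, the samples say almost nothing about which set contains it.

Put $v=1/\sqrt n$ and $c_1=\kappa^3/20$. For a mesh $\eta>0$, let $\mathcal G=\eta\mathbb Z^d\cap[-2,2]^d$ and $\mathcal Z=\eta\mathbb Z^d\cap[-v,v]^d$. Let $N_0$ be the number of points of $\eta\mathbb Z^d$ in $\B(0,c_1v\sqrt d)$. As $\eta\to0$, the ratio $N_0/|\mathcal Z|$ tends to the ratio of the volumes, which is at most $(c_1\sqrt{2\pi e}/2)^d$. Fix $\eta$ so small that
\[
N_0\le(3c_1)^d|\mathcal Z|,\qquad\eta\le\kappa\tau_0,\qquad nd\eta\le\kappa.
\]
Let $Q=\lceil N_0/\kappa\rceil$, and let $\chi:\mathcal G\to\{1,\dots,Q\}$ be a uniformly random coloring. Discard each point that has another point of the same color within distance $c_1v\sqrt d$. A fixed point is discarded with probability at most $\kappa$. Let $\M_k$ consist of the remaining points of color $k$, divided by $2\sqrt d$. Each $\M_k$ lies in $\B(0,1)$ and is $\frac{c_1}{2\sqrt n}$-separated.

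Suppose that all these sets are easy, for all colorings. Define an estimator for $x_1,\dots,x_n\sim P_\mu$ as follows. Draw $\chi$, a uniform $\zeta\in\mathcal Z$, samples $y=(y_1,\dots,y_n)\sim P_\zeta^n$, and an independent uniform color $k$. Output
\[
2\sqrt d\;M_{\M_k}\Big(\frac{x_1+y_1}{2\sqrt d},\dots,\frac{x_n+y_n}{2\sqrt d}\Big).
\]
This estimator is $(\epsilon,\delta)$-DP.

First let $\mu\in[-\mu_0,\mu_0]^d$ be a grid point, and consider the modified experiment in which $k=\chi(\mu+\zeta)$. Given $\chi$ and $\zeta$, the inputs are i.i.d.\ in the unit ball. Their mean lies in $\M_k$ unless $\mu+\zeta$ was discarded. So, with probability at least $1-2\kappa$, the output is within $2\kappa\tau_0\sqrt d+\|\zeta\|\le3\kappa\tau_0\sqrt d$ of $\mu$.

We now compare the laws of $(\chi,k,y)$ in the two experiments. In both, this triple is independent of the $x_i$. In the modified experiment, the probability of $(k,y)$ given $\chi$ is
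\[
p_\chi(k,y)=\frac1{|\mathcal Z|}\sum_{\zeta\in\mathcal Z}P_\zeta^n(y)\mathbf 1\{\chi(\mu+\zeta)=k\}.
\]
Its mean over $\chi$ is the probability $p(k,y)$ in the actual experiment. The colors are independent, so its variance is at most $Q^{-1}|\mathcal Z|^{-2}\sum_\zeta P_\zeta^n(y)^2$. For each $\zeta\in\mathcal Z$,
\[
2^{nd}\sum_yP_\zeta^n(y)^2=\prod_j(1+\zeta_j^2)^n\le e^d.
\]
Cauchy--Schwarz over the $Q2^{nd}$ pairs $(k,y)$ now gives
\[
\E_\chi\sum_{k,y}|p_\chi(k,y)-p(k,y)|\le\sqrt{Qe^d/|\mathcal Z|}\le\sqrt{2(3ec_1)^d/\kappa}\le\kappa.
\]
So at grid points the actual estimator has error at most $3\kappa\tau_0\sqrt d$ with probability at least $1-3\kappa$.

For any other $\mu$ in the cube, round each coordinate toward zero to the grid. This moves $\mu$ by at most $\eta\sqrt d\le\kappa\tau_0\sqrt d$, and changes $P_\mu^n$ by at most $nd\eta\le\kappa$ in total variation. We obtain a contradiction with Lemma~\ref{lem:fp}.

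\medskip\noindent\textbf{Case 3: $1/\sqrt n>\max\{1/(n\epsilon),\kappa\tau_0\}$.}
Here $\alpha_1$ and $\alpha_d$ are both $O(1/\sqrt n)$. Let $t=1/(8\sqrt n)$ and $\M=\{\pm te_1\}$, and take the two distributions on $\{\pm e_1\}$ with these means. Their KL divergence is $t\ln\frac{1+t}{1-t}\le3t^2$. By Pinsker's inequality, their $n$-fold products are within $1/4$ in total variation. So every estimator has error at least $t$ with probability at least $3/8$ under one of them.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:low}]
Let $\omega=c_0\alpha_1$ and $H=16^{1-q}D_*\omega^{q-2}$, so that $16\lambda H^{\theta-1}\omega^{\theta-2}=L$. Write $w_m=H(m,\frac12\|m\|^2)$. Suppose that the data have mean $m\in\M$. Every $w\in\W$ is a convex combination $\sum_{m'}\pi_{m'}w_{m'}$, and direct calculation gives
\begin{equation}\label{eq:gap}
F(w)-F(w_m)=\frac{LH}4\sum_{m'}\pi_{m'}\|m'-m\|^2.
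\end{equation}
Since $\M\subset\B(0,1)$, we have $\|w_{m'}-w_m\|\le2H\|m'-m\|$. Each distance $\|m'-m\|$ is zero or at least $\omega$, and $\theta<2$. By Jensen's inequality,
\begin{align*}
\lambda\|w-w_m\|^\theta&\le4\lambda H^\theta\sum_{m'}\pi_{m'}\|m'-m\|^\theta\\
&\le4\lambda H^\theta\omega^{\theta-2}\sum_{m'}\pi_{m'}\|m'-m\|^2=F(w)-F(w_m).
\end{align*}
So $w_m$ is the unique minimizer, and $F$ satisfies $(\theta,\lambda)$-TNC.

Given a private output $\hat w$, let $M$ be its first $d-1$ coordinates divided by $H$. This is an $(\epsilon,\delta)$-DP estimator of $m$. By \eqref{eq:gap} and Jensen's inequality, $F(\hat w)-F^*\ge\frac{LH}4\|M-m\|^2$. Lemma~\ref{lem:sep} gives a distribution under which the expectation is at least $\frac{LH}4c_0^3\alpha_{d-1}^2$. Since $\alpha_{d-1}\ge\alpha_d/\sqrt2$, the theorem follows.
\end{proof}

\subsection{Upper Bound for Generalized Linear Loss}

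Let $w^*$ be the minimizer. For a radius $r\in[D_*n^{-(q-1)/2},D_*]$, define the seminorm
\[
[G]=\sup_{w\in\W}\frac{|G(w)-G(w^*)|}{r+\|w-w^*\|}.
\]
Every step has seminorm at most $L/n$. Zero is a step, so a sign martingale can be padded to any greater length.

We use the contraction inequality of \cite[Section 4]{RST}. For a class $\mathcal H$ of real functions, let
\[
\mathfrak R_N(\mathcal H)=\sup\E\sup_{h\in\mathcal H}\frac1N\sum_{i\le N}\sigma_ih(\zeta_i),
\]
where the outer supremum is over all choices of inputs $\zeta_i$ determined by $\sigma_1,\dots,\sigma_{i-1}$. Suppose that $\mathcal H$ is $[-1,1]$-valued, $\mathfrak R_N(\mathcal H)\ge1/N$, and $k(\cdot,\zeta)$ is $L'$-Lipschitz for every $\zeta$. Then
\begin{equation}\label{eq:rst}
\mathfrak R_N\big(\{\zeta\mapsto k(h(\zeta),\zeta):h\in\mathcal H\}\big)\le8L'\big(1+4\sqrt2\log^{3/2}(eN^2)\big)\mathfrak R_N(\mathcal H).
\end{equation}

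\begin{lemma}\label{lem:tail}
There is $\Gamma=O(\log^{7/2}n)$, with $\Gamma\ge1$ depending only on $n$ and $\theta$, such that for every sign martingale $\xi$ of length $1\le N\le n^2$,
\[
\Pr\big([\xi]>\Gamma L\sqrt N/n\big)\le n^{-q}.
\]
Moreover, $\Pr\big([\bar F_S-F]>\Gamma L/\sqrt n\big)\le n^{-q}$.
\end{lemma}

\begin{proof}
Let the inputs be pairs $\zeta=(z,\phi)$ with $\|z\|\le1$ and $\phi$ an $L$-Lipschitz function. The class $\mathcal H=\{\zeta\mapsto\langle z,v\rangle:\|v\|\le1\}$ has $1/N\le\mathfrak R_N(\mathcal H)\le1/\sqrt N$. The lower bound uses a single non-zero $z_i$, and the upper bound uses orthogonality of martingale increments. Apply \eqref{eq:rst} with
\[
k(t,\zeta)=\pm\big(\phi(\langle z,w^*\rangle+Rt)-\phi(\langle z,w^*\rangle)\big).
\]
The function $\psi$ cancels in every step. Treating the two losses in each step separately, we get
\[
\E\sup_{w\in\W\cap\B(w^*,R)}|\xi(w)-\xi(w^*)|=O\big(LR\sqrt N\log^{3/2}(n)/n\big).
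\]
By \eqref{eq:triv}, $O(\log n)$ radii $R=2^jr$ suffice to cover $\W$. Dividing by $R$ and summing over these radii gives $\E[\xi]\le B$ for all sign martingales of length at most $N$, where $B=O(L\sqrt N\log^{5/2}(n)/n)$. We may take $B\ge L/n$.

By Doob's inequality, with probability at least $1/2$ no partial sum has seminorm above $2B$. At the first time this level is exceeded, the seminorm is at most $3B$. Conditionally on the past, the remaining steps again form a sign martingale of length at most $N$. Repeating the argument gives $\Pr([\xi]>3iB)\le2^{-i}$. Take $i=\lceil q\log_2n\rceil$.

For the second claim, symmetrization and the case $N=n$ give $\E[\bar F_S-F]=O(L\log^{5/2}(n)/\sqrt n)$, where the brackets denote the seminorm. One record changes this seminorm by at most $2L/n$, so McDiarmid's inequality applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:glm}]
We use two independent datasets of size $n$, which changes the bound only by a constant factor. Set $\epsilon_0=\epsilon/2$, $\ell=\ln(2n^q/\delta)$, and
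\[
a=\frac\Gamma{\sqrt n}+\frac{6\ell}{n\epsilon_0},\qquad b=La,\qquad r=D_*(5a)^{q-1},\qquad N=\lfloor(an/\Gamma)^2\rfloor.
\]
Then $a=\tilde O(\alpha_1)$. If $5a>1$, any fixed output suffices by \eqref{eq:triv}. So assume $5a\le1$. Then $n\le N\le n^2$, and $r$ is in the range required above.

For the analysis we may assume $f(w^*,x)=0$ for all $x$. Indeed, subtracting a constant from each loss changes $V_t(\bar F_S,\cdot)$ only by a constant. Note also that $V_t$ is $b$-Lipschitz in $y$, so $s(S)$ exists.

\emph{Accuracy.} Call a continuous function $G$ \emph{good} if $G(w^*)=0$ and $[G-F]\le b$. The good functions form a convex set. Since $\lambda r^{\theta-1}=5b$, TNC gives $F(w)\ge5b(\|w-w^*\|-r)$. So a good $G$ satisfies
\[
G(w)\ge4b\|w-w^*\|-6br.
\]
Let $\xi$ have length $t\le N$, and let $W\in\W$ be any function of its signs. By Lemma~\ref{lem:tail}, $[\xi]\le b$ except with probability $n^{-q}$. We always have $|\xi(W)|\le nLD_*$, and $n^{1-q}LD_*\le br$ because $a\ge n^{-1/2}$ and $q\ge2$. Hence $-\E\,\xi(W)\le b\,\E\|W-w^*\|+2br$. Using $\varphi(v)\le br+b\|v\|$, we obtain for good $G$
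\begin{equation}\label{eq:strategy}
\E\{\varphi(W-y)-G(W)-\xi(W)\}\le b\|y-w^*\|+9br-2b\,\E\|W-w^*\|.
\end{equation}
The supremum of the left side over $(\xi,W)$ is $V_t(G,y)$. The choice $W=w^*$ gives a lower bound, and so
\begin{equation}\label{eq:sandwich}
b\|y-w^*\|\le V_t(G,y)\le b\|y-w^*\|+9br\qquad(0\le t\le N).
\end{equation}
In particular, every minimizer of $V(G,\cdot)$ over $\W$ is within $9r$ of $w^*$.

\emph{Sensitivity.} Let $G_+$ and $G_-$ be the empirical risks of two neighboring datasets, and suppose both are good. Then $G_\pm=G\pm\Delta$, where $G$ is good and $\Delta$ is a step. Let $y_\pm$ minimize $V(G_\pm,\cdot)$, and let $y=(y_++y_-)/2$.

Fix $t<N$, and take a pair $(\xi,W)$ whose value is within $\eta\le br$ of $V_t(G,y)$. By \eqref{eq:strategy} and \eqref{eq:sandwich}, $\E\|W-w^*\|\le5r$. So with probability at least $1/2$ we have $\|W-w^*\|\le10r$, and then $\|W-y_\pm\|\le19r$. The function $\varphi$ is convex everywhere. The smallest eigenvalue of its Hessian at $v$ is $br^2(r^2+\|v\|^2)^{-3/2}$, which is at least $b/(8000r)$ on $\B(0,19r)$. Therefore
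\[
\E\,\frac{\varphi(W-y_+)+\varphi(W-y_-)}2\ge\E\,\varphi(W-y)+\frac{b\|y_+-y_-\|^2}{128000\,r}.
\]
Use this same pair to bound $V_t(G_+,y_+)$ and $V_t(G_-,y_-)$ from below. Letting $\eta\to0$ and averaging over $t$ gives
\begin{equation}\label{eq:below}
\frac{V(G_+,y_+)+V(G_-,y_-)}2\ge V(G,y)+\frac{b\|y_+-y_-\|^2}{128000\,r}.
\end{equation}

For the other direction, a martingale of length $t+1$ may take $\Delta$ as its first step and then follow any martingale of length $t$, chosen according to the first sign. Thus
\[
\tfrac12\big(V_t(G_+,y)+V_t(G_-,y)\big)\le V_{t+1}(G,y).
\]
By the optimality of $y_\pm$ and \eqref{eq:sandwich}, the left side of \eqref{eq:below} is at most
\[
\frac1N\sum_{t=1}^NV_t(G,y)=V(G,y)+\frac{V_N(G,y)-V_0(G,y)}N\le V(G,y)+\frac{9br}N.
\]
It follows that $\|y_+-y_-\|\le\Delta_0:=1100\,r/\sqrt N$.

\emph{Release.} Run $\mathrm{PTR}(s,\Delta_0)$ on the first dataset $S$. Let $c$ be the projection of its output onto $\W$, or any fixed point of $\W$ if the output is $\bot$. By Lemma~\ref{lem:tail} and the choice of $a$, with probability at least $1-n^{-q}$ every dataset within Hamming distance $3\ell/\epsilon_0$ of $S$ has a good empirical risk. By Lemma~\ref{lem:ptr}, with probability at least $1-2n^{-q}$,
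\[
\|c-w^*\|\le R:=9r+n\tau\Delta_0=O\big(D_*a^{q-2}(a+\Gamma\tau)\big)=\tilde O\big(D_*\alpha_1^{q-2}\alpha_d\big).
\]

For convex $L$-Lipschitz losses on a closed convex set of radius $R$, there is an $(\epsilon,\delta)$-DP algorithm with expected excess risk $O\big(LR(\frac1{\sqrt n}+\frac{\sqrt{d\log(2/\delta)}}{n\epsilon})\big)$ \cite{BFTT,FKT}. Run it on the second dataset over $\W\cap\B(c,R)$, and return its output. Each record is used by only one of two $(\epsilon,\delta)$-DP mechanisms, so the whole algorithm is $(\epsilon,\delta)$-DP. By \eqref{eq:triv}, its expected excess risk is at most
\[
\tilde O(LR\alpha_d)+2n^{-q}LD_*=\tilde O\big(LD_*\alpha_1^{q-2}\alpha_d^2\big).\qedhere
\]
\end{proof}

\end{document}
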